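# On the convergence rate of a rectangular partition algorithm for global optimization: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The derivative-free global optimization algorithm of Calvin, Gimbutienė, Phillips and Žilinskas is considered. The objective function is assumed to be twice continuously differentiable on $[0,1]^d$, $d\ge 2$, with a unique global minimizer that is interior and has a positive definite Hessian. A short, self-contained proof is given of their bound of the form $c_1\exp(-c_2\sqrt n)$ on the error after $n$ iterations, for $n$ sufficiently large. The proof uses one comparison of two hyper-rectangles and a count by volume. It also gives a larger constant $c_2$, and the same asymptotic bound in terms of the number of function evaluations.

**Keywords** Global optimization · Convergence rate · Rectangular partition · P-algorithm · Near-optimal cells

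## 1 Introduction

Many global optimization methods maintain a partition of the feasible region and repeatedly subdivide its most promising cell. For methods motivated by statistical models, such as the P-algorithm [1], the selection criterion changes as the search proceeds, which complicates the analysis. Convergence rates for smooth objective functions were obtained in one variable in [2] and in two variables in [3]. Calvin, Gimbutienė, Phillips and Žilinskas [4] treated every dimension $d\ge2$ using a rectangular partition; a related subdivision algorithm is studied in [5].

We consider the setting of [4]. The function $f$ is twice continuously differentiable on $[0,1]^d$, $d\ge 2$. Its minimum $f^*$ is attained at a single point $x^*$, which is interior, and the Hessian at $x^*$ is positive definite. The main theorem of [4] states that, for large $n$, the error after $n$ iterations is at most

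$$c_1(f,d)\exp\left(-c_2(f,d)\sqrt n\right),$$

with explicit constants. The proof in [4] has seven lemmas. It follows the criterion values through successive subdivisions by induction, bounds their average from both sides, compares their sum with a singular integral by means of interpolation error estimates, and finds the asymptotics of that integral. We know of no earlier proof by a different route.

The proof given here needs none of these steps. We compare the selected hyper-rectangle with one that contains $x^*$, and use the resulting inequality twice. It first bounds the error in terms of the smallest volume in the partition. It then shows that the selected hyper-rectangles have nearly optimal vertices, so that they can be counted by the volume of an ellipsoid. The only analytic tools are Taylor's theorem and, for comparing constants, Stirling's inequality. Under the same assumptions, the argument improves $c_2$ by a factor of more than $4000$. It also allows $n$ to be replaced by the number of function evaluations, where [4] loses a factor $2^{(d-1)/2}$ in the exponent.

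The ideas used have precedents. Comparing with the cell of the optimizer and counting near-optimal cells at each depth is the method of Munos [6]; see also [7, 8]. Those analyses concern other selection rules and do not cover the algorithm of [4]. Estimating the number of boxes near a nondegenerate minimizer from the Hessian ellipsoid is familiar from the cluster problem in branch and bound [9–11]. From [4] we keep two devices: examining the last iteration at which a smallest hyper-rectangle was split, and testing the criterion on the hyper-rectangle containing $x^*$. Our contribution is the observation that these ideas, combined through Lemma 2 below, suffice for the whole theorem. No result of the cited papers is used in the proof.

## 2 The algorithm

We recall the algorithm of [4]. Its parameters are

$$q=\frac{3\cdot 2^{2/3}}{2e\log 2}<1.27,\qquad \lambda=(qd^2/4)^{d/2},$$

and the function

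$$g(v)=\bigl(\lambda v\log(1/v)\bigr)^{2/d}\quad(0<v\le 1/2),\qquad g(1)=qd^2/4 .$$

At iteration $n$ the cube is partitioned into $n$ closed hyper-rectangles, at all of whose vertices $f$ is known. Let $M_n$ be the least value observed so far, $\Delta_n=M_n-f^*$ the error, and $v_n$ the least volume in the partition. For a member $R$ of the partition, write $|R|$ for its volume and $L_R$ for the multilinear interpolant of $f$ at its vertices, and set

$$\rho_n(R)=\int_R\frac{ds}{\bigl(L_R(s)-M_n+g(v_n)\bigr)^{d/2}} .$$

The algorithm proceeds as follows.

1. Evaluate $f$ at the vertices of $[0,1]^d$. Take the cube as the only member of the partition and set $n=1$.
2. Select a member $S_n$ that maximizes $\rho_n$. The rule for breaking ties will play no role.
3. Halve $S_n$ in the first coordinate direction in which it is longest. Evaluate $f$ at the midpoints of the $2^{d-1}$ edges that are cut, omitting points already evaluated.
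4. Increase $n$ by one and go to step 2.

As in [4], the index $n$ is the number of hyper-rectangles. Counting completed subdivisions instead would replace $\Delta_n$ by $\Delta_{n+1}\le\Delta_n$, so the bounds below hold under either convention.

Let $\hat F$ be the class of $f\in C^2([0,1]^d)$ that have exactly one global minimizer $x^*$, with $x^*$ interior and $H=D^2f(x^*)$ positive definite. Let $K=\|D^2f\|_{\infty,[0,1]^d}$ be the maximum over the cube of the operator norm of the Hessian, and put

$$\kappa=\frac{(2\pi)^{d/2}}{\Gamma(1+d/2)\sqrt{\det H}},\qquad \gamma(f,d)=\frac2d\left(\frac{\log 2}{\kappa\lambda}\right)^{1/2}.$$

The first assertion of the following theorem is Theorem 1 of [4].

**Theorem 1** *Let $d\ge2$ and $f\in\hat F$. There exists $n_0(f)$ such that, for all $n\ge n_0(f)$,*

$$\Delta_n\le\frac{4^{2/d}}{8}\,K\,qd\,\exp\left(-\sqrt n\,\beta(f,d)\right),\tag{1}$$

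*where*

$$\beta(f,d)=\left(\frac{2\sqrt\pi\,\sqrt{\det H}}{9e\,d^{(d+3)/2}(\pi eq)^{d/2}}\exp\left(-\frac12-\frac{16}q\right)\right)^{1/2}.$$

*Moreover, $\gamma(f,d)>4000\,\beta(f,d)$, and for every $b<\gamma(f,d)$ we have $\Delta_n\le\exp(-b\sqrt n)$ for all sufficiently large $n$.*

The statement is asymptotic. As in [4], the point from which the bounds apply depends on $f$ and is not given explicitly.

## 3 Bounds near the minimizer

Fix $f\in\hat F$. Call a hyper-rectangle a *cell of depth $j$* if it can be obtained from the cube by $j$ halvings of the kind in step 3. These halvings run through the coordinate directions cyclically. Hence the cells of depth $j$ form a regular grid of $2^j$ hyper-rectangles of volume $2^{-j}$. The edge lengths of a cell $R$ differ by at most a factor of two, so its diameter is at most $2\sqrt d\,|R|^{1/d}$.

Put $C=2dK$ and define the norm $\|z\|_H=(z^THz/2)^{1/2}$. A ball of radius $r$ in this norm has volume $\kappa r^d$. For points $x,y$ of a cell $R$ we have $\frac K2\|x-y\|^2\le C|R|^{2/d}$, and therefore

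$$\|x-y\|_H\le\sqrt C\,|R|^{1/d}.\tag{2}$$

Since $\nabla f(x^*)=0$, Taylor's theorem likewise gives

$$\max_R f\le f^*+C|R|^{2/d}\qquad\text{for every cell $R$ containing }x^*.\tag{3}$$

Finally, for each $\theta>1$ there is a $\delta>0$ such that

$$f(y)-f^*\le\delta\quad\Longrightarrow\quad\|y-x^*\|_H^2\le\theta\,\bigl(f(y)-f^*\bigr).\tag{4}$$

Indeed, $f(y)-f^*=(1+o(1))\|y-x^*\|_H^2$ as $y\to x^*$, so the inequality on the right holds in an open neighborhood of $x^*$. Outside that neighborhood $f-f^*$ has a positive lower bound, by compactness and the uniqueness of $x^*$.

For $A>0$, call a cell $R$ *$A$-good* if it has a vertex $y$ with

$$f(y)-f^*\le A|R|^{2/d}.$$

Let $G(A,k)$ be the number of $A$-good cells of depth less than $k$. The next lemma does not involve the selection rule. Its proof is in Appendix A.

**Lemma 1** *As $\min\{A,k\}\to\infty$,*

$$G(A,k)\le(\kappa+o(1))\,k\,A^{d/2}.$$

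## 4 Proof of Theorem 1

The plan is as follows. Lemma 2 expresses the fact that the selected cell scores at least as high as a cell containing $x^*$. Lemma 3 deduces a bound on the error in terms of $v_n$. Together they show that, after an initial period, only good cells are selected. Lemma 1 then gives $n=O(\log^2(1/v_n))$, which forces $v_n$ to be small. Lemmas 2 and 3 are proved in Appendix B.

Let $y_n$ be a vertex of $S_n$ with the least value of $f$, and let $R_n^*$ be a member of the $n$th partition that contains $x^*$. For $n\ge2$ put

$$a_n=\frac{g(v_n)}{v_n^{2/d}}=\bigl(\lambda\log(1/v_n)\bigr)^{2/d}.$$

Since $v_n$ is nonincreasing and $v_n\le1/n$, the sequence $a_n$ is nondecreasing and tends to infinity. Let $n_1$ be the least $n\ge3$ with $a_n\ge4C$.

**Lemma 2** *For every $n$,*

$$\frac{f(y_n)-M_n+g(v_n)}{|S_n|^{2/d}}\le C+\frac{g(v_n)}{|R_n^*|^{2/d}} .$$

**Lemma 3** *For $n\ge n_1$,*

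$$\Delta_n\le4C\,v_n^{2/d}\le g(v_n).$$

We now prove the theorem. Let $n_1\le t<n$. Using Lemma 3, then Lemma 2, and then $|R_t^*|\ge v_t$, we obtain

$$\frac{f(y_t)-f^*}{|S_t|^{2/d}}\le\frac{f(y_t)-M_t+g(v_t)}{|S_t|^{2/d}}\le C+a_t\le C+a_n .$$

Thus $S_{n_1},\dots,S_{n-1}$ are $(C+a_n)$-good. They are distinct, because no cell is split twice. Their depths are less than $k_n=\log_2(1/v_n)$, because their halves have volume at least $v_n$. Both $a_n$ and $k_n$ tend to infinity, so Lemma 1 gives

$$n-n_1\le G(C+a_n,k_n)\le(\kappa+o(1))\,k_n\,a_n^{d/2}=(1+o(1))\,\frac{\kappa\lambda}{\log2}\,\log^2(1/v_n).\tag{5}$$

Writing $\gamma=\gamma(f,d)$, this says that $\frac2d\log(1/v_n)\ge(\gamma-o(1))\sqrt n$. By Lemma 3,

$$\Delta_n\le4C\exp\left(-(\gamma-o(1))\sqrt n\right),\tag{6}$$

which proves the assertion about $b<\gamma$.

It remains to compare the constants. Stirling's inequality $\Gamma(1+x)\ge\sqrt{2\pi x}\,(x/e)^x$, with $x=d/2$, gives

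$$\gamma^2=\frac{4\log2\;\Gamma(1+d/2)\sqrt{\det H}}{d^2\,(\pi qd^2/2)^{d/2}}\ge\frac{4\log2\,\sqrt\pi\,\sqrt{\det H}}{d^{(d+3)/2}(\pi eq)^{d/2}}=18\log 2\cdot e^{3/2+16/q}\,\beta(f,d)^2 .$$

Since $q<1.27$, the coefficient of $\beta(f,d)^2$ exceeds $12.4\,e^{14.09}>4000^2$. In particular $\gamma>\beta(f,d)$. The factor in front of the exponential in (1) is positive, so (6) implies (1) for all large $n$. Theorem 1 is proved. □

## 5 Error in terms of function evaluations

One iteration may use $2^{d-1}$ evaluations, but neighboring cells share most of them. Counting points in place of cells takes this into account.

**Corollary 1** *Let $d\ge2$, $f\in\hat F$ and $b<\gamma(f,d)$. For all sufficiently large $N$, the least of the first $N$ function values computed is at most $f^*+\exp(-b\sqrt N)$.*

*Proof* Let $N_n$ be the number of evaluations used to form the $n$th partition. Then $N_n\ge n$, since its members have distinct lower corners. Put $A=C+a_n$, and take $\theta,\delta$ as in (4). By Sect. 4, each of the $N_n-N_{n_1}$ points evaluated in splitting $S_{n_1},\dots,S_{n-1}$ is the midpoint of a cut edge of an $A$-good cell of some depth $j<k_n$. We repeat the count of Appendix A for these points.

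The depths with $A2^{-2j/d}>\delta$ contribute at most $2^{d}(A/\delta)^{d/2}$ points. At any other depth $j$, center a translate of a cell of depth $j$ at each point. All cells of one depth are cut in the same direction, so the points differ in each coordinate by integer multiples of the corresponding edge length. The translates therefore have disjoint interiors. By (2) and (4), they lie within $\|\cdot\|_H$-distance $(\sqrt{\theta A}+2\sqrt C)\,2^{-j/d}$ of $x^*$. Comparing volumes,

$$N_n-N_{n_1}\le2^d(A/\delta)^{d/2}+\kappa\,k_n\bigl(\sqrt{\theta A}+2\sqrt C\bigr)^d .$$

As $\theta>1$ is arbitrary, the last expression in (5) also bounds $N_n-N_{n_1}$. Hence (6) holds with $\sqrt{N_n}$ in place of $\sqrt n$. Given $N$, apply this to the largest $n$ with $N_n\le N$, for which $N_n>N-2^{d-1}$. □

The criterion enters our proofs only through the inequalities (7) below. Theorem 1 and Corollary 1 therefore remain true if the integral defining $\rho_n(R)$ is replaced by $|R|$ times any average of values of its integrand on $R$. This includes the midpoint and Monte Carlo rules used in the experiments of [4].

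## Appendix A

*Proof of Lemma 1* Fix $\theta>1$ and take $\delta$ as in (4). The depths $j$ with $A2^{-2j/d}>\delta$ satisfy $2^j<(A/\delta)^{d/2}$, so together they contain at most $2(A/\delta)^{d/2}$ cells.

At any other depth $j$, an $A$-good cell has a vertex $y$ with $f(y)-f^*\le A2^{-2j/d}\le\delta$. By (4), $\|y-x^*\|_H\le\sqrt{\theta A}\,2^{-j/d}$. By (2), the whole cell lies in the $\|\cdot\|_H$-ball about $x^*$ of radius $(\sqrt{\theta A}+\sqrt C)\,2^{-j/d}$. Cells of depth $j$ have disjoint interiors and volume $2^{-j}$, so at most $\kappa(\sqrt{\theta A}+\sqrt C)^d$ of them fit in this ball. Summing over $j<k$,

$$\frac{G(A,k)}{kA^{d/2}}\le\frac{2}{k\,\delta^{d/2}}+\kappa\left(\sqrt\theta+\sqrt{C/A}\right)^d .$$

The right side tends to $\kappa\theta^{d/2}$ as $\min\{A,k\}\to\infty$, and $\theta>1$ is arbitrary. □

## Appendix B

*Proof of Lemma 2* Let $R$ belong to the $n$th partition, and let $\underline f_R$ and $\overline f_R$ be the least and greatest values of $f$ at its vertices. Each value of $L_R$ on $R$ is a convex combination of the vertex values, so $M_n\le\underline f_R\le L_R\le\overline f_R$. Hence

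$$\frac{\underline f_R-M_n+g(v_n)}{|R|^{2/d}}\le\rho_n(R)^{-2/d}\le\frac{\overline f_R-M_n+g(v_n)}{|R|^{2/d}} .\tag{7}$$

The selection rule gives $\rho_n(S_n)^{-2/d}\le\rho_n(R_n^*)^{-2/d}$. Apply the left inequality of (7) to $S_n$ and the right one to $R_n^*$. By (3) and $M_n\ge f^*$ we have $\overline f_{R_n^*}-M_n\le C|R_n^*|^{2/d}$, and the lemma follows. □

*Proof of Lemma 3* Let $m<n$ be the iteration whose subdivision first produced a cell of volume $v_n$, so that $|S_m|=v_m=2v_n$. Since $n\ge3$ and $v_n$ is a power of $1/2$, we have $v_n\le1/4$. Thus $m\ge2$ and $\log(1/v_m)\ge\frac12\log(1/v_n)$. As $d\ge2$, it follows that $a_m\ge a_n/2\ge2C$.

Apply Lemma 2 at iteration $m$. Its left side is at least $g(v_m)/v_m^{2/d}=a_m$, so

$$a_m\le\frac{a_m}2+a_m\,\frac{v_m^{2/d}}{|R_m^*|^{2/d}} .$$

Therefore $|R_m^*|^{2/d}\le2v_m^{2/d}\le4v_n^{2/d}$. The vertices of $R_m^*$ have been evaluated, so (3) gives

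$$\Delta_n\le\Delta_m\le C|R_m^*|^{2/d}\le4C\,v_n^{2/d}\le a_nv_n^{2/d}=g(v_n).\qquad\square$$
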